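# Identifiable Factorizations on Simplicial Product Spaces: Hardness at the Scattering Threshold and Polynomial Time Just Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrix factorizations $X=WH$ of rank $r$ in which $H$ lies in a product of simplices. If $H$ is sufficiently scattered, or equivalently if its purity exceeds $1/\sqrt{r-1}$, then volume minimization is known to identify the factors. It has been an open question whether this condition also makes them efficiently computable. We show that it does not: recovery is NP-hard, and W[1]-hard in $r$, under randomized reductions. We then show that a purity of $(1+o(1))/\sqrt{r-1}$ suffices for exact recovery in polynomial time. When the rows of $H$ lie in a simplex, one convex program followed by linear algebra recovers the factors. A second algorithm, based on sampling, also covers the case where the columns lie in a simplex. Neither algorithm assumes separability or a random model. We apply the results to probabilistic tensor decomposition and to hyperspectral unmixing.

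## 1 Introduction

Many latent variable models are fitted by factoring a matrix $X\in\mathbb R^{m\times N}$ of rank $r$ so that one factor lies in a product of simplices:

$$
\min_{W\in\mathbb R^{m\times r},\ H\in\mathcal F}\ \det(W^TW)\quad\text{subject to}\quad X=WH. \tag{$P_{\rm vol}$}
$$

The two standard choices of $\mathcal F$ are

$$
\mathcal F_{\rm row}=\{H\in\mathbb R_{\ge0}^{r\times N}:H\mathbf 1=\mathbf 1\},\qquad
\mathcal F_{\rm col}=\{H\in\mathbb R_{\ge0}^{r\times N}:H^T\mathbf 1=\mathbf 1\}.
$$

They occur in (i) *probabilistic tensor decomposition*, where the rows of $H$ are conditional distributions [1, 2], and (ii) *hyperspectral unmixing*, where the columns of $H$ are mixture proportions [3].

Kumar, Rahman, Srivastava and Absil [1], extending [4, 5], handle products of simplices by smooth reparameterization. They show that second-order KKT points of the smooth problem correspond to weak second-order KKT points of the original one. This guarantee is local, whereas the goal in these applications is to find the true factors.

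The usual condition under which the true factors are the unique solution of $(P_{\rm vol})$ is that $H$ be *sufficiently scattered* [3, 6, 7, 8]. In the terminology of [3], the *purity* $\gamma$ of $H$ must exceed $1/\sqrt{r-1}$. Whether the problem is tractable under this condition is a standing question; see the discussions in [9, 10].

Existing results do not settle it. Nonnegative factorization is NP-hard in general [11], and so is testing the condition [6], but neither fact concerns instances promised to satisfy it. Methods that enumerate facets take time $N^{O(r)}$ [12, 13]. Polynomial-time algorithms are known for separable matrices, which have $\gamma=1$ [14], under assumptions on the faces containing the data [15], and for random models such as [16]. We know of no earlier polynomial-time guarantee based on purity near the threshold.

**Contributions:**

- We prove that recovery of a sufficiently scattered factorization is NP-hard, and W[1]-hard in $r$, under randomized reductions (Theorem 4.1).
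- For $\mathcal F_{\rm row}$, we prove that a convex relaxation is exact when $\gamma\ge(1+\varepsilon)/\sqrt{r-1}$ and $4(\ln N/r)^{1/3}\le\varepsilon\le1$. This gives a deterministic polynomial-time algorithm (Theorem 4.2).
- For both feasible sets and every $N$, we give a randomized algorithm that runs in polynomial time whenever $\varepsilon=\Omega(1/\log r)$ (Theorem 4.3 and Corollary 4.1).
- We derive both a recovery guarantee and a hardness result for the tensor model of [1] (Section 5).

## 2 The Scattering Margin

Throughout, $r\ge3$, the matrix $X=WH$ is rational and has no zero column, and $W$ and $H\ge0$ have rank $r$. By keeping $r$ independent rows of $X$, we may assume that $W$ is square. The columns of $X,W,H$ are $x_j,w_i,h_j$. We write $\|\cdot\|$ for the Euclidean norm, $J=\mathbf 1\mathbf 1^T$, and $\mathbf 1_S$ for the indicator vector of a set $S$. The term "poly" refers to the bit size of the input.

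**Definition 2.1** ([6, 8]). The matrix $H$ is *sufficiently scattered* if $H^Ty\ge0$ implies $\mathbf 1^Ty\ge\|y\|$, with equality only when $y$ is a multiple of a coordinate vector.

The identifiability theorem states that if $H\in\mathcal F$ is sufficiently scattered, then $(W,H)$ is the unique solution of $(P_{\rm vol})$ up to permutation. See [3, 7] for $\mathcal F_{\rm col}$ and [8] for $\mathcal F_{\rm row}$. By *recovery* we mean computing this solution from $X$.

**Definition 2.2.** For $1\le s\le r-1$, the matrix $H$ has *margin* $s$ if

$$
\mathcal C_s:=\{h\ge0:\ \mathbf 1^Th\ge\sqrt{r-s}\,\|h\|\}\subseteq\operatorname{cone}(H).
$$

This says that the purity of [3] is at least $(r-s)^{-1/2}$. It is also the expanded scattering condition of [17]. Margin $r-1$ is separability. For $0<\varepsilon\le1$, purity $(1+\varepsilon)/\sqrt{r-1}$ gives a margin

$$
s\ \ge\ r\bigl(1-(1+\varepsilon)^{-2}\bigr)\ \ge\ \tfrac34\varepsilon r. \tag{1}
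$$

**Remark 2.1.** We use two families of vectors in $\mathcal C_s$.

(a) Every $z\in[0,1]^r$ with $\mathbf 1^Tz\ge r-s$ belongs to $\mathcal C_s$, because $\|z\|^2\le\mathbf 1^Tz$.

(b) The open circular cone $\mathcal O_s=\{h:\mathbf 1^Th>\sqrt{r-s}\,\|h\|\}$ contains the open ball of radius $\sqrt s$ about $\mathbf 1$. Hence every $h\ge0$ with $\|h-\mathbf 1\|\le\sqrt s$ belongs to $\mathcal C_s$.

The next equivalence is known (see [17]). We include the short proof.

**Proposition 2.1.** *The matrix $H$ is sufficiently scattered if and only if it has some margin $s>1$.*

*Proof.* By duality, margin $s$ means that

$$
\{y:H^Ty\ge0\}\subseteq\mathbb R^r_{\ge0}+\{b:\mathbf 1^Tb\ge\sqrt s\,\|b\|\}.
$$

The cone on the left has finitely many generators. If $H$ is sufficiently scattered, each generator is a nonnegative multiple of a coordinate vector or satisfies $\mathbf 1^Ty>\|y\|$. The inclusion then holds for some $s>1$.

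Conversely, let $y=u+b$ be a decomposition as on the right, with $s>1$. Then $\mathbf 1^Ty\ge\|u\|_1+\sqrt s\|b\|\ge\|y\|$. Equality forces $b=0$ and forces $u$ to have at most one nonzero entry. ∎

**Remark 2.2.** Suppose $H$ has margin $s>1$. Inside $\mathcal O_s$, the set $\operatorname{cone}(H)$ coincides with the nonnegative orthant. Since $\mathbf 1-e_i\in\mathcal O_s$, each coordinate hyperplane defines a facet of $\operatorname{cone}(H)$. The rows of $W^{-1}$ are therefore normals of $r$ facets of $\operatorname{cone}(X)$, which we call the *true facets*.

The scaling of these normals is fixed by the linear equations $W^{-1}X\mathbf 1=\mathbf 1$ or $\mathbf 1^TW^{-1}X=\mathbf 1^T$. Thus the true facets determine $W$, and $W$ is rational of polynomial size. The difficulty is that $\operatorname{cone}(X)$ may have exponentially many other facets.

## 3 A Convex Relaxation and Its Certificate

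Let $H\in\mathcal F_{\rm row}$. Then the vector $a=X\mathbf 1=W\mathbf 1$ is known, and $M=(WW^T)^{-1}$ satisfies $X^TMX=H^TH$ and $a^TMa=r$. This suggests the convex program

$$
\max_{M\succ0}\ \log\det M\quad\text{subject to}\quad X^TMX\ge0\ \text{entrywise},\qquad a^TMa\le r. \tag{$P_{\rm cvx}$}
$$

Relaxations built from products of pairs of linear inequalities were used for enclosing ellipsoids by Mittal and Hanasusanto [18]. To prove exactness, we need to express $J-I$ as a nonnegative combination of the matrices $h_jh_k^T$.

For a random set $S$ of fixed size, the mean of $\mathbf 1_{S^c}\mathbf 1_S^T$ is a multiple of $J-I$. If $S$ is small, then $\mathbf 1_{S^c}$ lies in $\operatorname{cone}(H)$, but $\mathbf 1_S$ need not. We expand $\mathbf 1_{S^c}$ in the columns of $H$ and average $\mathbf 1_S$ separately for each column. A column index carries only about $\ln N$ units of information on $S$, so each average is nearly constant and lies in the cone. The estimate in Step 4 below is a form of Chang's inequality; see [19].

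**Lemma 3.1.** *Suppose $H$ has margin $s$ with $s^3\ge16r^2\ln N$. Then there are a set $\mathcal J$ of column indices and vectors $p_j\in\mathcal C_s$ such that*

$$
J-I=\sum_{j\in\mathcal J}h_jp_j^T. \tag{2}
$$

*Moreover, each $h_j$ with $j\in\mathcal J$ has at most $s/2$ nonzero entries.*

*Proof.* The statement is unaffected by scaling the columns, so assume $\mathbf 1^Th_j=1$. Since $N\ge r\ge3$, the hypothesis gives $s>5$, and hence $r\ge7$. Put

$$
t=\lfloor s\rfloor-1\ge s/2,\qquad \pi=t/r,\qquad \eta=1/(3r^2).
$$

Let $S$ be a uniformly random $t$-subset of $\{1,\dots,r\}$. We say that $S$ *avoids* $j$ if $h_j$ vanishes on $S$.

*Step 1: discarding rare sets.* Start with the family $G$ of all $t$-subsets. Whenever some $j$ satisfies

$$
0<\Pr(S\in G,\ S\text{ avoids }j)<\eta/N,
$$

delete from $G$ all sets that avoid $j$. Each index causes at most one deletion, so the final family satisfies $\Pr(S\notin G)\le\eta$. Let $\mathcal J$ consist of the indices avoided by some member of the final $G$. Then

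$$
\Pr(S\in G,\ S\text{ avoids }j)\ge\eta/N\qquad(j\in\mathcal J). \tag{3}
$$

If $h_j$ has $k$ nonzero entries, $S$ avoids $j$ with probability at most $e^{-kt/r}$. For $j\in\mathcal J$, inequality (3) therefore gives

$$
k\le\frac rt\ln(3r^2N)\le\frac{8r\ln N}{s}\le\frac{s^2}{2r}\le\frac s2 .
$$

*Step 2: restoring the pairwise probabilities.* Let $\mathcal P$ be the span of the functions $S\mapsto\mathbf 1[i\notin S,\ i'\in S]$, with the inner product $\mathbb E[\phi\psi]$. This space is invariant under permutations of the coordinates, which act transitively on $t$-subsets. For an orthonormal basis $(\phi_l)$, the sum $\sum_l\phi_l(S)^2$ is thus independent of $S$ and equals $\dim\mathcal P\le r^2$. Hence $\|\phi\|_\infty\le r\|\phi\|_{L^2}$ on $\mathcal P$, and

$$
\mathbb E[\mathbf 1_G\phi^2]\ge(1-\eta r^2)\,\mathbb E[\phi^2]=\tfrac23\,\mathbb E[\phi^2].
$$

Consequently there is $f\in\mathcal P$ with $\mathbb E[\mathbf 1_Gf\phi]=\mathbb E[\mathbf 1_{G^c}\phi]$ for all $\phi\in\mathcal P$. Taking $\phi=f$ gives $\frac23\|f\|_{L^2}\le\eta r$, so $\|f\|_\infty\le\frac12$.

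The weight $w=\mathbf 1_G(1+f)$ lies in $[\frac12,\frac32]$ on $G$ and satisfies $\mathbb E[w\phi]=\mathbb E[\phi]$ on $\mathcal P$. In particular,

$$
\mathbb E\bigl[w\,\mathbf 1_{S^c}\mathbf 1_S^T\bigr]=\kappa\,(J-I),\qquad \kappa=\frac{t(r-t)}{r(r-1)}. \tag{4}
$$

*Step 3: expanding in the columns.* The vector

$$
\mathbf 1_{S^c}-\frac1N\sum_{j:\ S\text{ avoids }j}h_j
$$

belongs to $[0,1]^r$ and has sum at least $r-t-1\ge r-s$. By Remark 2.1(a), it lies in $\operatorname{cone}(H)$. We can therefore write $\mathbf 1_{S^c}=\sum_jc_j(S)h_j$, where $1/N\le c_j(S)\le r$ if $S$ avoids $j$. Nonnegativity forces $c_j(S)=0$ otherwise.

Set $p_j=\kappa^{-1}\mathbb E[wc_j\mathbf 1_S]$. This vector vanishes for $j\notin\mathcal J$, and (4) becomes (2).

*Step 4: showing that $p_j\in\mathcal C_s$.* Fix $j\in\mathcal J$. We have $wc_j\le3r/2$, and (3) gives $\mathbb E[wc_j]\ge\eta/(2N^2)$. The probability law $\nu$ proportional to $wc_j$ thus has density at most $9r^3N^2$ relative to the uniform law on $t$-subsets.

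The uniform law has density at most $r+1$ relative to the product of $r$ Bernoulli$(\pi)$ laws, because $t$ is the mode of the binomial distribution. So $\nu$ has density at most $9r^3(r+1)N^2\le N^8$ relative to the product law.

Let $u=\mathbb E_\nu[\mathbf 1_S]$, which is a positive multiple of $p_j$. Jensen's inequality and Hoeffding's lemma give, for every $v\in\mathbb R^r$,

$$
v^T(u-\pi\mathbf 1)\le\ln\mathbb E_\nu\, e^{v^T(\mathbf 1_S-\pi\mathbf 1)}\le8\ln N+\|v\|^2/8 .
$$

Choosing $v=4(u-\pi\mathbf 1)$ yields

$$
\|u-\pi\mathbf 1\|^2\le4\ln N\le\frac{s^3}{4r^2}\le\pi^2s .
$$

Since $u\ge0$, Remark 2.1(b) shows that $u/\pi\in\mathcal C_s$. ∎

## 4 Main Results

We begin with the negative result.

**Theorem 4.1.** *Let $\mathcal F$ be $\mathcal F_{\rm row}$ or $\mathcal F_{\rm col}$. Suppose an algorithm recovers $(W,H)$ with probability at least $2/3$ whenever $H\in\mathcal F$ is sufficiently scattered.*

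*(a) If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.*

*(b) If it runs in time $g(r)\cdot\mathrm{poly}$ for a computable function $g$, then $k$-Clique has a randomized fixed-parameter algorithm.*

*Proof.* We encode the solution of a constraint problem in an orthonormal basis. Encoding values by vertices of polygons is familiar from the hardness of norm maximization [20]. The additional task here is to make the maximizers form exactly one basis.

*Step 1: the constraint problem.* Consider variables $u_1,\dots,u_n\in\{1,\dots,Q\}$ with constraints $(u_j,u_k)\in R_{jk}$ for $j<k$. By adding variables with one permitted value, we may assume that $n\ge2$ is a power of two.

Identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The numbers

$$
\zeta_u=\frac{Q+1+\mathrm iu}{Q+1-\mathrm iu},\qquad u=1,\dots,Q,
$$

are distinct rational points of the unit circle in the open first quadrant. Put

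$$
Z=\{\pm\zeta_u,\ \pm\mathrm i\zeta_u\},\qquad\Pi=\operatorname{conv}Z,\qquad\delta=1-\max_{z\ne z'\in Z}\langle z,z'\rangle\in(0,1].
$$

Call $(z,z')\in Z^2$ *forbidden for $(j,k)$* unless it equals $\pm(\zeta_u,\zeta_{u'})$ for some $(u,u')\in R_{jk}$. A vector in $Z^n$ has no forbidden pair exactly when it equals $\pm(\zeta_{u_1},\dots,\zeta_{u_n})$ for a solution $u$.

*Step 2: the data.* Let $f$ range over the rows of an $n\times n$ Hadamard matrix. Let $O_1,\dots,O_{2n}$ be the maps $z\mapsto f\odot z$ and $z\mapsto\mathrm if\odot z$ on $\mathbb C^n$, where $\odot$ is the entrywise product. Each map is orthogonal and preserves $Z^n$. For every $z\in Z^n$, the vectors $O_iz$ are pairwise orthogonal and have squared norm $n$.

Put $r=4n$. For $(\alpha,\beta)\in\mathbb R^{2n}\times\mathbb C^n=\mathbb R^r$, write $\tau=\mathbf 1^T\alpha$. Define a cone $K$ by

$$
\alpha\ge0,\qquad\beta_j\in\tau\Pi\quad(j=1,\dots,n), \tag{5}
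$$

$$
\langle z,(O_i^{-1}\beta)_j\rangle+\langle z',(O_i^{-1}\beta)_k\rangle\le2\tau-\delta\alpha_i, \tag{6}
$$

where (6) is imposed for all $i$, all $j<k$, and all pairs $(z,z')$ forbidden for $(j,k)$. These are polynomially many rational homogeneous linear inequalities. Write them as $X^T(\alpha,\beta)\ge0$. This defines $X$ in polynomial time.

*Step 3: the hidden factorization.* Suppose the constraint problem has exactly one solution, encoded by $z^\star\in Z^n$. The $r$ vectors

$$
v_{i,\pm}=(e_i,\ \pm O_iz^\star),\qquad i=1,\dots,2n,
$$

belong to $K$. Indeed, (5) is immediate. The inequalities (6) with index $i$ hold because $\pm z^\star$ has no forbidden pair. Those with another index have right side $2$ and left side at most $2$.

Let $V$ have these vectors as columns, and let $D=\operatorname{diag}(\frac12I_{2n},\frac1{2n}I_{2n})$. Then $V^TDV=I$. Hence

$$
X=WH,\qquad W=DV,\qquad H=V^TX\ge0 .
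$$

To see that $H$ is sufficiently scattered, let $H^Ty\ge0$ and put $(\alpha,\beta)=Vy\in K$. Then $\mathbf 1^Ty=\tau\ge0$, and (5) gives

$$
\|y\|^2=\tfrac12\|\alpha\|^2+\tfrac1{2n}\|\beta\|^2\le\tau^2 .
$$

If equality holds and $y\ne0$, then $\alpha=\tau e_i$ for some $i$, and $\beta/\tau\in Z^n$. By (6), the vector $O_i^{-1}\beta/\tau$ has no forbidden pair, so it equals $\pm z^\star$. Thus $Vy=\tau v_{i,\pm}$, and $y$ is a multiple of a coordinate vector.

*Step 4: normalization.* The vectors $V\mathbf 1=(2\cdot\mathbf 1,0)$ and $W\mathbf 1=(\mathbf 1,0)$ do not depend on $z^\star$. Divide each column $x$ of $X$ by the known positive number $(V\mathbf 1)^Tx$. This puts $H$ in $\mathcal F_{\rm col}$.

Next, for each of these $N_0$ columns, append $r-1$ copies of $(W\mathbf 1-x)/(r-1)$. In $H$, this appends the probability vectors $(\mathbf 1-h)/(r-1)$, which preserves sufficient scattering. Now $H\mathbf 1=N_0\mathbf 1$, so $X/N_0$ is an instance for $\mathcal F_{\rm row}$ with the same $W$.

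In either case, any column of $W$ reveals $\pm z^\star$. The assumed algorithm therefore solves constraint problems with a unique solution. Its output can be checked, so no unsatisfiable instance is accepted.

*Step 5: conclusion.* For (a), encode a 3-CNF formula with one variable for each clause, ranging over the satisfying assignments of that clause. Impose consistency between every two clauses. This preserves the number of solutions. By the Valiant–Vazirani theorem [21], a randomized polynomial-time algorithm that solves uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$.

For (b), a $k$-clique in a graph with $Q$ vertices is a solution of a constraint problem with $k$ variables. We isolate one solution as follows. For each variable in turn, choose $l$ uniformly in $\{1,\dots,\lceil\log_2Q\rceil+1\}$ and keep each of its values independently with probability $2^{-l}$.

Suppose $b\ge1$ values of this variable occur in the remaining solutions. One choice of $l$ has $2b\le2^l<4b$. For that choice, exactly one of the $b$ values survives with probability at least $1/8$. A unique solution thus remains at the end with probability at least $(8\log_2Q+16)^{-k}$. The reciprocal is at most $Q$ times a computable function of $k$. Since $r\le8k$, repetition gives a fixed-parameter algorithm. ∎

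We now show that a margin much smaller than $r$ removes the hardness.

**Theorem 4.2.** *Let $H\in\mathcal F_{\rm row}$ have margin $s$ with $s^3\ge16r^2\ln N$. Then $(WW^T)^{-1}$ is the unique solution of $(P_{\rm cvx})$. The factors can be recovered exactly in deterministic polynomial time, without knowledge of $s$.*

*Proof.* *Exactness.* In terms of $\widehat M=W^TMW$, the constraints are $H^T\widehat MH\ge0$ and $\mathbf 1^T\widehat M\mathbf 1\le r$. The matrix $\widehat M=I$ is feasible. For any feasible $\widehat M$, Lemma 3.1 and the inclusion $\mathcal C_s\subseteq\operatorname{cone}(H)$ give

$$
\mathbf 1^T\widehat M\mathbf 1-\operatorname{tr}\widehat M=\sum_{j\in\mathcal J}h_j^T\widehat Mp_j\ge0 .
$$

Hence $\operatorname{tr}\widehat M\le r$. If $\mu_1,\dots,\mu_r$ are the eigenvalues of $\widehat M$, then

$$
\log\det\widehat M\le-\sum_{i=1}^r(\mu_i-1-\ln\mu_i)\le0, \tag{7}
$$

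and the value $0$ is attained only at $\widehat M=I$.

*Computing $M$.* The trace bound makes the feasible set bounded, and $\widehat M=(I+J)/(r+2)$ is strictly feasible. By Remark 2.2, the feasible set of $(P_{\rm cvx})$ therefore lies in a ball of radius $2^{\rm poly}$ and contains a ball of radius $2^{-\rm poly}$.

The ellipsoid method [22] finds a feasible point with objective error $\eta$ in time polynomial in the input size and $\log(1/\eta)$. By (7), this point satisfies $\|\widehat M-I\|=O(\sqrt\eta)$. The optimizer is rational of polynomial size, so continued fractions recover it exactly from $\eta=2^{-\rm poly}$.

*Computing $W$.* Give $\mathbb R^r$ the inner product defined by $M=(WW^T)^{-1}$, in which $w_1,\dots,w_r$ are orthonormal. Two data columns are orthogonal exactly when the corresponding columns of $H$ have disjoint supports. For each $j$, compute

$$
U_j=\bigl(\operatorname{span}\{x_k:\ x_k^TMx_j=0\}\bigr)^{\perp}.
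$$

Let $S_j$ be the support of $h_j$. We always have $U_j\supseteq\operatorname{span}\{w_i:i\in S_j\}$.

Equality holds if $|S_j|\le s-1$. In that case, Remark 2.1(a) puts $\mathbf 1_{S_j^c}$ and all $\mathbf 1_{S_j^c}-e_i$, $i\notin S_j$, in $\operatorname{cone}(H)$. So the columns of $H$ that vanish on $S_j$ span all vectors vanishing on $S_j$. In particular, every $U_j$ of dimension at most $s-1$ is spanned by columns of $W$.

These subspaces separate any two indices $i\ne i'$. By (2), some $j\in\mathcal J$ has $(h_j)_i>0$ and $(p_j)_{i'}>0$. The diagonal of $J-I$ is zero, so $(h_j)_{i'}=0$. Also $|S_j|\le s/2\le s-1$.

Start with the single subspace $\mathbb R^r$ and process the $U_j$ in order of increasing dimension. At each step, replace every current subspace $U$ by the nonzero ones among $U\cap U_j$ and $U\cap U_j^\perp$. Stop when there are $r$ subspaces. This happens before any $U_j$ of dimension greater than $s-1$ is used, and the result is the set of lines $\mathbb Rw_i$. Finally, $w_i$ is the orthogonal projection of $a=\sum_iw_i$ onto its line, and $H=W^{-1}X$. ∎

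**Remark 4.1.** Under the hypothesis of Theorem 4.2, the local theory of [1] yields a global statement. Consider maximizing the concave function $\log\det(aa^T-XAX^T)$ over symmetric $A\ge0$ for which the argument is positive definite. The diagonal entries of $J-HAH^T$ are at most $1$. Hadamard's inequality and (2) therefore show that $aa^T-XAX^T=WW^T$ at every maximizer.

The admissible matrices $A$ form a bounded set, so scaling and one slack variable turn this into a problem on a simplex. By [1, Section 4] and concavity, every second-order KKT point of its smooth reparameterization gives $WW^T$.

Problem $(P_{\rm cvx})$ needs the vector $W\mathbf 1$, which is unknown for $\mathcal F_{\rm col}$. Our second algorithm does not. It samples a $q$-dimensional parallelepiped contained in $\operatorname{cone}(X)$. Although $\mathcal C_s$ may fill an exponentially small part of the orthant, it contains almost all parallelepipeds of the orthant once $q$ is a large multiple of $r/s$.

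For $T\in\mathbb R^{r\times q}$, consider the constraints

$$
a+T\sigma\in\operatorname{cone}(X)\qquad\text{for all }\sigma\in\{\pm1\}^q. \tag{8}
$$

We define a polytope $\mathcal B$ in each of the two cases.

- For $\mathcal F_{\rm col}$, let $\ell$ solve $X^T\ell=\mathbf 1$. Then $\mathcal B$ is the set of pairs $(a,T)$ satisfying (8) and $\ell^Ta\le1$.
- For $\mathcal F_{\rm row}$, fix $a=X\mathbf 1$. Then $\mathcal B$ is the set of matrices $T$ satisfying (8).

**Algorithm 1 (one trial).**

1. Draw an almost uniform point of $\mathcal B$.
2. For each $\sigma$, compute $\lambda_\sigma=\sup\{\lambda:a+\lambda T\sigma\in\operatorname{cone}(X)\}$ by linear programming.
3. Choose $\sigma$ with the smallest $\lambda_\sigma$. Return a supporting hyperplane of $\operatorname{cone}(X)$ at $a+\lambda_\sigma T\sigma$.

**Theorem 4.3.** *Let $H$ belong to $\mathcal F_{\rm row}$ or $\mathcal F_{\rm col}$ and have a given margin $s\ge10^4$. Put $q=\lceil10^4r/s\rceil$. Then $O(r\log r)$ trials of Algorithm 1 recover the factors exactly with probability at least $2/3$. The total running time is $2^{O(r/s)}\cdot\mathrm{poly}$.*

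*Proof.* Linear changes of variables preserve uniform distributions, so we analyze the algorithm with $W=I$. Let $\mathcal B_0\supseteq\mathcal B$ be obtained by replacing $\operatorname{cone}(H)$ with the orthant. For $\mathcal B_0$, condition (8) reads $a_i\ge\|T_i\|_1$, where $T_i$ is the $i$th row of $T$. Put

$$
\lambda=\min_i\ a_i/\|T_i\|_1\ \ge1 .
$$

*Step 1: successful trials.* Let $G_i\subseteq\mathcal B_0$ be the set where no entry of $T$ is zero, the minimum defining $\lambda$ is attained only at $i$, and all points $a+\lambda T\sigma$ lie in $\mathcal O_s$.

These points are nonnegative, so they lie in $\operatorname{cone}(H)$. Convexity then gives $G_i\subseteq\mathcal B$. For $\sigma=-\operatorname{sign}(T_i)$, the point has exactly one zero coordinate, namely the $i$th. For every other $\sigma$, all its coordinates are positive. Since $\operatorname{cone}(H)$ coincides with the orthant inside $\mathcal O_s$, a sample in $G_i$ returns the $i$th true facet.

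The sets $G_i$ are disjoint and have equal volume by symmetry. We claim that together they fill at least a fraction $1-1/(8r)$ of $\mathcal B_0$.

*Step 2: a model for the uniform distribution.* Let the $T_{ik}$ be independent with density $\frac12e^{-|t|}$. Let $a_i=\|T_i\|_1+\xi_i$, where the $\xi_i$ are independent standard exponential variables. The joint density is proportional to $e^{-\mathbf 1^Ta}$ on the cone $\{a_i\ge\|T_i\|_1\ \forall i\}$.

In the column case, the direction of $(a,T)$ is distributed as that of a uniform point of $\mathcal B_0$, and the conditions defining $G_i$ depend only on the direction. In the row case, the matrix $\widetilde T$ with rows $T_i/a_i$ is uniform in $\mathcal B_0$, with the same value of $\lambda$.

*Step 3: estimates.* Put $d=q+1$ and $b=\sqrt{rq}$. Since $q\le r$, we have $b\ge q$. Also $e^{-4b}\le1/(32r^2)$.

Each $a_i$ is a Gamma variable with mean $d$, variance $d$, and fourth central moment at most $6d^2$. Chebyshev's inequality gives

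$$
\|a-d\mathbf 1\|\le4\sqrt{rd}\le6b \tag{9}
$$

except with probability $6/(225r)\le1/(32r)$.

Next write $T_{ik}=\sqrt{2E_{ik}}\,g_{ik}$, with independent standard exponential variables $E_{ik}$ and standard normal variables $g_{ik}$. A sum of $n$ standard exponential variables exceeds $2n+2y$ with probability at most $e^{-y}$. Thus, except with probability $(r+1)e^{-4b}$, the numbers $v_i=2\sum_kE_{ik}$ satisfy

$$
\max_iv_i\le20b,\qquad\sum_iv_i\le20b^2 .
$$

Given the $E_{ik}$, the vector $T\sigma$ has independent centered normal coordinates with variances $v_i$. Gaussian concentration and a union bound over $\sigma$ yield

$$
\max_\sigma\|T\sigma\|\le\sqrt{20}\,b+\sqrt{20b}\,\sqrt{10b}\le19b \tag{10}
$$

except with further probability $2^qe^{-5b}\le e^{-4b}$.

Finally, $\Pr(\lambda>2)=\Pr(\xi_1>\|T_1\|_1)^r=2^{-qr}$. All these exceptional probabilities sum to less than $1/(8r)$.

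Outside the exceptional events, in the column case,

$$
\|(a+\lambda T\sigma)/d-\mathbf 1\|\le44b/d<\sqrt s .
$$

In the row case, we use the bound

$$
|\widetilde T_i\sigma|\le\frac2d\bigl(|T_i\sigma|+|a_i-d|\bigr).
$$

It is clear if $a_i\ge d/2$, and otherwise it follows from $|\widetilde T_i\sigma|\le1$. Together with (9) and (10), it gives $\|\lambda\widetilde T\sigma\|\le100b/d<\sqrt s$. In both cases, Remark 2.1(b) proves the claim.

*Step 4: recovery and running time.* Since $\bigcup_iG_i\subseteq\mathcal B\subseteq\mathcal B_0$, a uniform point of $\mathcal B$ lies in each $G_i$ with probability at least $7/(8r)$. It lies outside their union with probability at most $1/(8r)$.

The polytope $\mathcal B$ is full-dimensional, its facets have polynomial bit size, and separation from it costs $2^q$ linear programs. It can therefore be sampled to any inverse-polynomial error in total variation with polynomially many oracle calls [22, 23]. Polynomially many bits suffice for the sampling grid, because a coordinate line meets each $G_i$ in at most $2^{\rm poly}$ intervals. We take the combined sampling and rounding error to be at most $1/(8r)$.

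Each true facet is then returned with probability at least $3/(4r)$. All other outcomes together have probability at most $1/(4r)$. Run $n=O(r\log r)$ trials and keep the hyperplanes returned at least $n/(2r)$ times. By the Chernoff bound, these are exactly the true facets with probability at least $2/3$. Remark 2.2 then gives $W$. ∎

**Corollary 4.1.** *Recovery is possible in randomized polynomial time, for all $N$, in each of the following cases:*

*(a) $H\in\mathcal F_{\rm row}$ or $H\in\mathcal F_{\rm col}$ has purity at least $(1+c/\ln r)/\sqrt{r-1}$, for a fixed $c\in(0,1]$;*

*(b) $H\in\mathcal F_{\rm row}$ has margin $2r^{3/4}$.*

*Proof.* For bounded $r$, enumerate the $r$-tuples of facets of $\operatorname{cone}(X)$ and keep the feasible factorization of least volume. This is correct by Remark 2.2 and identifiability. We may therefore assume that $r$ is large.

In case (a), inequality (1) gives $r/s=O(\log r)$, and Theorem 4.3 applies. In case (b), put $s=2r^{3/4}$, so that $s^3/(16r^2)=r/s$. If $\ln N\le r/s$, use Theorem 4.2. Otherwise $2^{O(r/s)}=N^{O(1)}$, and we use Theorem 4.3. ∎

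## 5 Applications

### 5.1 Application 1: Probabilistic Tensor Decomposition

The tensor model in [1] represents the joint distribution of $n$ discrete variables as

$$
\mathcal P=\sum_{i=1}^r\lambda_i\,A_1(:,i)\circ\cdots\circ A_n(:,i),
$$

where $\lambda$ and the columns of each $A_k\in\mathbb R^{I_k\times r}$ are probability vectors. It is fitted there by minimizing a Kullback–Leibler divergence. Identifiability of this model from pairwise marginals under scattering conditions is studied in [2].

**Corollary 5.1.** *(a) Suppose $\lambda>0$, $A_1$ has rank $r$, and $A_2^T$ has margin $s$ with $s^3\ge16r^2\ln I_2$. Then all parameters can be computed in deterministic polynomial time from the exact, rational pairwise marginals.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a global minimizer of the Kullback–Leibler objective, even when $n=2$, the model is exact, and $A_1^T$ and $A_2^T$ are sufficiently scattered.*

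*Proof.* (a) For $k\ne2$, the marginal of variables $k$ and $2$ is $A_k\operatorname{diag}(\lambda)A_2^T$. Apply Theorem 4.2 with $k=1$ and $H=A_2^T$. Once $A_2$ is known, linear systems give every $A_k\operatorname{diag}(\lambda)$, and column sums give $\lambda$.

(b) Take the row-normalized instance in Theorem 4.1. The probability matrix $H^TH/r=X^TD^{-1}X/r$ can be computed without knowing $z^\star$. A global minimizer has divergence zero, so it gives a nonnegative factorization of this matrix with inner dimension $r$. When both factors are sufficiently scattered, such a factorization is unique up to permutation and scaling [6]. The minimizer therefore reveals $H$, and hence $W$ and $z^\star$. ∎

### 5.2 Application 2: Hyperspectral Unmixing without Pure Pixels

For $\mathcal F_{\rm col}$, problem $(P_{\rm vol})$ seeks the smallest simplex enclosing the pixels. Lin et al. [3] proved that its vertices are the true spectra when $\gamma>1/\sqrt{r-1}$.

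By Proposition 2.1 and Theorem 4.1, computing the vertices under exactly this hypothesis is hard. This remains so for positive spectra. Indeed, the entries of $W$ in the reduction lie in $[-\frac12,\frac12]$, and we may translate all pixels by $\mathbf 1$.

By Corollary 4.1(a), replacing the hypothesis with $\gamma\ge(1+\varepsilon)/\sqrt{r-1}$, for any fixed $\varepsilon>0$, makes the problem solvable in randomized polynomial time.

## 6 Conclusion

Sufficient scattering identifies a simplex-constrained factorization but does not make it efficiently computable, unless $\mathrm{NP}=\mathrm{RP}$. Raising the required purity by a factor $1+o(1)$ does. In terms of purity, the thresholds for identifiability and for efficient recovery thus agree to first order.

Our results concern exact data, and the constants in Theorem 4.3 are too large for practical use. We have not determined the smallest margin that permits polynomial time. Our upper bounds are $O((r^2\log N)^{1/3})$ for $\mathcal F_{\rm row}$ and $O(r/\log r)$ for $\mathcal F_{\rm col}$.

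## References

1. S. Kumar, A. Rahman, A. Srivastava, P.-A. Absil. Smooth reparameterizations of functions on simplicial product spaces: applications to probabilistic tensor decomposition and functional data registration. arXiv:2608.02576 (2026).
2. S. Ibrahim, X. Fu. Recovering joint probability of discrete random variables from pairwise marginals. *IEEE Trans. Signal Process.* 69 (2021).
3. C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. *IEEE Trans. Geosci. Remote Sens.* 53 (2015).
4. Q. Li, D. McKenzie, W. Yin. From the simplex to the sphere: faster constrained optimization using the Hadamard parametrization. arXiv:2112.05273 (2021).
5. E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512 (2022).
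6. K. Huang, N. D. Sidiropoulos, A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62 (2014).
7. X. Fu, W.-K. Ma, K. Huang, N. D. Sidiropoulos. Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. *IEEE Trans. Signal Process.* 63 (2015).
8. X. Fu, K. Huang, N. D. Sidiropoulos. On identifiability of nonnegative matrix factorization. *IEEE Signal Process. Lett.* 25 (2018).
9. X. Fu, K. Huang, N. D. Sidiropoulos, W.-K. Ma. Nonnegative matrix factorization for signal and data analytics: identifiability, algorithms, and applications. *IEEE Signal Process. Mag.* 36 (2019).
10. N. Gillis. *Nonnegative Matrix Factorization.* SIAM (2020).
11. S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.* 20 (2009).
12. C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, Y. Wang. Maximum volume inscribed ellipsoid: a new simplex-structured matrix factorization framework via facet enumeration and convex optimization. *SIAM J. Imaging Sci.* 11 (2018).
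13. M. Abdolali, N. Gillis. Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. *SIAM J. Math. Data Sci.* 3 (2021).
14. S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC* (2012).
15. R. Ge, J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. *ICML* (2015).
16. J. Anderson, N. Goyal, L. Rademacher. Efficient learning of simplices. *COLT* (2013).
17. G. Barbarino, N. Gillis, S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. Preprint (2025).
18. A. Mittal, G. A. Hanasusanto. Finding minimum volume circumscribing ellipsoids using generalized copositive programming. *Oper. Res.* 70 (2022).
19. R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28 (2014).
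20. C. Knauer, S. König, D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.* 53 (2015).
21. L. G. Valiant, V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47 (1986).
22. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer (1988).
23. M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38 (1991).
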